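# Statistical Advantages of the Cosine Router Need No Perturbation: Minimax Rates in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares estimation in mixtures of experts (MoE), Nguyen et al. (2025) argued that the cosine router may yield logarithmic expert estimation rates, while perturbing its norms restores the pointwise rate $(\log n/n)^{1/4}$. They left uniform rates open. We determine these rates and show that the perturbation does not affect them. Our main tool is a two-sided inequality: under a cosine router, perturbed or not, the distance between two regression functions is equivalent to the distance between the first $2k-1$ gate-weighted moments of their $k$ experts. We characterize the analytic activations for which this holds; they include tanh, sigmoid, softplus and SiLU. For these activations the minimax rate is $n^{-1/(4k-2)}$, or $n^{-1/(4(k-k_0)+2)}$ when $k_0$ experts are separated, and least squares attains it with no logarithmic factor. For a fixed truth, with GELU also allowed, least squares has rate $n^{-1/4}$ under either router, and selecting the number of experts improves this to $n^{-1/2}$. Under the linear router, by contrast, sigmoid and tanh experts need not be identifiable.

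## 1 Introduction

A mixture of experts (Jacobs et al., 1991) averages several regression models with weights that a router computes from the input. Large-scale versions usually score an expert by the inner product of the input with an embedding (Shazeer et al., 2017). To counter representation collapse, Chi et al. (2022) normalized both vectors, which gives the cosine router.

Nguyen et al. (2024) studied expert estimation under the linear router, and Nguyen et al. (2025) carried that analysis over to the cosine router. The latter paper gives a lower bound for the plain cosine router and reads it as evidence of non-polynomial expert rates. Its main result, Theorem 4, concerns a router with positive constants added to both norms, and asserts the rate $(\log n/n)^{1/4}$ for strongly identifiable experts at a fixed truth. Uniform rates and misspecification are listed there as open problems.

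For ordinary finite mixtures, uniform rates are due to Heinrich and Kahn (2018), and Wu and Yang (2020) derived them for Gaussian mixtures by comparing moments. Nguyen et al. (2026) recently obtained separation-dependent upper bounds for Gaussian MoE. In all these models the observations follow a mixture law, which carries information on every moment of the experts. In regression only the gate-weighted mean is observed. Oracle inequalities are available for that mean (Ghosh et al., 2026), but they do not by themselves recover the experts.

**Problem setting.** Let $d\ge2$. We observe i.i.d. pairs with $X_i\sim\mu$ on $\mathbb R^d$ and $Y_i=g_{G_*}(X_i)+\varepsilon_i$, where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$ and $\sigma>0$. Given known $\tau_1,\tau_2\ge0$ and embeddings $\beta_{1i}$, put

$$
w_i=\frac{\beta_{1i}}{\|\beta_{1i}\|+\tau_1},\qquad u=u(x)=\frac{x}{\|x\|+\tau_2}.
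$$

A mixing measure $G=\sum_{i=1}^k p_i\delta_{(w_i,\eta_i)}$, with $\eta_i=(a_i,b_i)$, defines

$$
D_G(x)=\sum_i p_ie^{w_i^\top u},\qquad \pi_i(x)=\frac{p_ie^{w_i^\top u}}{D_G(x)},\qquad g_G(x)=\sum_i\pi_i(x)\,\phi(z_i(x)),
$$

where $z_i(x)=a_i^\top x+b_i$. The cosine router has $\tau_1=\tau_2=0$, and the perturbed cosine router has $\tau_1,\tau_2>0$.

The class $\mathcal G_k$ consists of all such $G$ with $p$ in the closed probability simplex, $\eta_i\in\Omega$ and $w_i\in\mathcal B$. Here $\mathcal B$ is a nonempty compact set of attainable router vectors, so it lies in the closed unit ball. Weights may vanish and experts may coincide. Note that $e^{-2}p_i\le\pi_i\le e^2p_i$.

**Least squares estimation.** We study a measurable minimizer

$$
\widehat G_n\in\arg\min_{G\in\mathcal G_k}\sum_{i=1}^n\big(Y_i-g_G(X_i)\big)^2 .
$$

The truth lies in $\mathcal G_{k_*}$. The fit is *exact-specified* if $k=k_*$ and *over-specified* if $k>k_*$.

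**Universal assumptions.**

*(A.1) Inputs.* The law $\mu$ has a Lebesgue density and is carried by $\mathcal X=\{x\ne0:r_0\le\|x\|\le r_1\}$, where $0\le r_0<r_1<\infty$.

*(A.2) Experts.* The activation $\phi$ is real analytic on $\mathbb R$. The set $\Omega\subset\mathbb R^{d+1}$ is compact with nonempty interior, $a\ne0$ on $\Omega$, and $\Omega\cap(-\Omega)=\emptyset$. This removes constant experts and cancellations such as $\tanh z+\tanh(-z)=0$.

*(A.3) Perturbation.* We have $\tau_2\in T$, where $T=[0,\bar\tau]$ if $r_0>0$, and $T$ is any single point of $[0,\infty)$ if $r_0=0$.

**Technical challenges.** A uniform bound must allow experts to merge at several scales while weights vanish and $\tau_2$ tends to zero. Moreover, the derivatives of $H=e^{w^\top u}\phi(a^\top x+b)$ are never linearly independent. Since $u$ is parallel to $x$,

$$
\frac{\partial^2H}{\partial w^{(1)}\partial a^{(2)}}=\frac{\partial^2H}{\partial w^{(2)}\partial a^{(1)}}. \tag{1}
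$$

Thus no expert of this form satisfies the strong identifiability hypothesis of Nguyen et al. (2025). Their loss also needs correcting, as Appendix A shows.

We work instead along rays $x=r\theta$, where

$$
e^{w^\top u}=e^{w^\top\theta}\exp\Big(-\frac{\tau_2\,w^\top\theta}{r+\tau_2}\Big). \tag{2}
$$

This function is either constant or essentially singular at $r=-\tau_2$, a point at which the experts are analytic. That difference separates the router from the experts.

**Main contributions.**

**1. Uniform rates.** We prove that the regression function determines the gate-weighted moments of the experts with Lipschitz stability (Theorem 2). This yields the minimax rates for all $\tau_1,\tau_2\ge0$ (Theorem 3).

**2. Pointwise rates.** We prove a Voronoi inequality for experts, gates and router vectors that covers both routers (Theorem 4). It gives the rate $n^{-1/4}$ for least squares and $n^{-1/2}$ after order selection (Corollary 1).

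*Table 1: Expert estimation rates. The first three rows allow $k>k_*$.*

| Setting | Stated by Nguyen et al. (2025) | This paper |
|---|---|---|
| Cosine router, fixed truth | possibly logarithmic | $n^{-1/4}$ |
| Perturbed router, fixed truth | $(\log n/n)^{1/4}$ | $n^{-1/4}$ |
| Either router, fixed truth, order selected | not treated | $n^{-1/2}$ |
| Either router, uniformly over $\mathcal G_k$ | open | $n^{-1/(4k-2)}$, optimal |

**Outline.** Sections 2 and 3 give the uniform and pointwise rates. Section 4 draws practical consequences and Section 5 concludes. The appendices contain counterexamples and all proofs.

**Notations.** We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, $\|\cdot\|_\infty$ for the supremum over $\mathcal X$, and $\bar x=(x,1)$. Constants in $\lesssim,\gtrsim,\asymp$ may depend on $d,k,\mu,\mathcal X,\Omega,\phi,T$ and $\sigma$. Unless stated otherwise, they do not depend on the mixing measures, $n$, $\tau_1$, $\mathcal B$ or $\tau_2\in T$.

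## 2 Uniform Rates for Cosine Router Mixture of Experts

We begin with the regression function, allowing the model to be misspecified.

**Theorem 1.** *Suppose that $Y_i=f_0(X_i)+\varepsilon_i$ with $f_0\in L^2(\mu)$. For every $G\in\mathcal G_k$,*

$$
\mathbb E\|g_{\widehat G_n}-g_G\|_\mu^2\lesssim\|f_0-g_G\|_\mu^2+1/n .
$$

The proof is in Appendix B.1. That analyticity can remove logarithmic factors is familiar from singular learning theory (Watanabe, 2009). We need this uniform version.

To pass from regression functions to experts, we use the classical strong identifiability condition at all orders. It involves one scalar input and no router.

**Definition 1 (Full identifiability).** A finite list of pairs $(\alpha_j,b_j)\in\mathbb R^2$ is *admissible* if all $\alpha_j\ne0$ and $(\alpha_i,b_i)\ne\pm(\alpha_j,b_j)$ for $i\ne j$. The activation $\phi$ is *fully identifiable* if, for every admissible list, the functions

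$$
r\mapsto\partial_\alpha^l\partial_b^m\phi(\alpha r+b)\big|_{(\alpha_j,b_j)},\qquad l,m\ge0,\ \text{all } j,
$$

are linearly independent.

**Example.** The tanh, sigmoid, softplus and SiLU activations are fully identifiable (Lemma 3).

Define the gate-weighted moments and their distance by

$$
M_m(x;G)=\sum_i\pi_i(x)z_i(x)^m,\qquad \mathcal M(G,G')=\max_{1\le m\le2k-1}\|M_m(\cdot;G)-M_m(\cdot;G')\|_\infty .
$$

**Theorem 2.** *If $\phi$ is fully identifiable, then*

$$
\|g_G-g_{G'}\|_\mu\asymp\mathcal M(G,G')\qquad\text{for all }G,G'\in\mathcal G_k. \tag{3}
$$

*If it is not, there are $k$ and a set $\Omega$ satisfying (A.2) for which (3) fails, whatever $\tau_1$ and $\tau_2$ are.*

The proof is in Appendix B.2.

**Wasserstein loss.** We compare the distributions over experts that two models assign to the same input:

$$
\mathcal W(G,G')=\sup_{x\in\mathcal X}W_1\Big(\sum_i\pi_i(x)\delta_{\eta_i},\ \sum_i\pi_i'(x)\delta_{\eta_i'}\Big).
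$$

This pseudometric measures errors in both gates and experts.

For $1\le k_0\le k_*\le k$ and $\gamma>0$, let $\mathcal S$ be the set of $G_*\in\mathcal G_{k_*}$ having $k_0$ atoms of weight at least $\gamma$ whose expert parameters are at mutual distance at least $\gamma$. The other atoms are unrestricted. Set

$$
\ell=\begin{cases}2(k_*-k_0)+1,&k=k_*,\\ 2(k_*-k_0)+2,&k>k_*.\end{cases}
$$

**Theorem 3.** *Let $\phi$ be fully identifiable. Constants may depend on $\gamma$.*

*(a) For all $G_*\in\mathcal S$ and $G\in\mathcal G_k$,*

$$
\|g_G-g_{G_*}\|_\mu\gtrsim\mathcal W(G,G_*)^\ell .
$$

*Consequently, $\sup_{G_*\in\mathcal S}\mathbb E\,\mathcal W(\widehat G_n,G_*)\lesssim n^{-1/(2\ell)}$.*

*(b) There is $\gamma_0=\gamma_0(\Omega,k_*)>0$ such that, for $\gamma\le\gamma_0$, the exponent $\ell$ in the first inequality cannot be lowered, and*

$$
\inf_{\overline G_n}\sup_{G_*\in\mathcal S}\mathbb E\,\mathcal W(\overline G_n,G_*)\asymp n^{-1/(4(k_*-k_0)+2)},
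$$

*where the infimum runs over all estimators.*

The proof is in Appendix B.3. We note three consequences.

**(i) Minimax rates.** If $k_0=1$ and $\gamma\le1/k_*$, then $\mathcal S=\mathcal G_{k_*}$. So least squares over $\mathcal G_k$ attains the minimax rate $n^{-1/(4k-2)}$ on that class. The exponents are those of Heinrich and Kahn (2018) for mixtures with constant weights.

**(ii) Expert estimation rates.** A true expert of weight $p$ lies within $e^2\mathcal W/p$ of a fitted expert. Taking $k_0=k_*<k$ gives the rate $n^{-1/4}$ uniformly over separated truths.

**(iii) Role of the perturbation.** The rates are the same for all $\tau_1,\tau_2\ge0$. If the inputs avoid a neighborhood of the origin, the constants also stay bounded as $\tau_1,\tau_2\to0$. There is no conflict with the lower bound in Theorem 2 of Nguyen et al. (2025). That bound is obtained by rescaling an embedding, which changes neither the gates nor the experts.

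## 3 Pointwise Rates for Cosine Router Mixture of Experts

Now fix $G_*$ with $k_*$ positive weights and distinct expert parameters.

**Voronoi loss.** Following Manole and Ho (2022), we assign each fitted atom of positive weight to a nearest true atom. We measure distance in the expert parameter alone and break ties arbitrarily. Call the resulting cells $\mathcal A_1,\dots,\mathcal A_{k_*}$. Put $s_j=1$ if $|\mathcal A_j|=1$ and $s_j=2$ otherwise, and define

$$
\mathcal L(G,G_*)=\sum_j\Big\{\Big\|\sum_{i\in\mathcal A_j}\pi_i-\pi_j^*\Big\|_\infty+\sum_{i\in\mathcal A_j}p_i\|\eta_i-\eta_j^*\|^{s_j}\Big\},
$$

$$
\mathcal R(G,G_*)=\min_{v\in\mathbb R^d}\sum_j\Big\{\Big|\sum_{i\in\mathcal A_j}p_i-p_j^*\Big|+\sum_{i\in\mathcal A_j}p_i\|w_i-v-w_j^*\|^{s_j}\Big\}.
$$

The sum $\mathcal L+\mathcal R$ is the translation-invariant counterpart of the loss $\mathcal L_2$ of Nguyen et al. (2025).

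**Theorem 4.** *Let $\phi$ be fully identifiable or the GELU activation. Constants may depend on $G_*$ and $\tau_2$.*

*(a) For every $k\ge k_*$ and $G\in\mathcal G_k$, we have $\|g_G-g_{G_*}\|_\mu\gtrsim\mathcal L(G,G_*)$.*

*(b) If moreover $k<2k_*$, and either $\tau_2>0$ or $\tau_1=\tau_2=0$, then $\|g_G-g_{G_*}\|_\mu\gtrsim\mathcal R(G,G_*)$.*

*In each case, Theorem 1 implies that the loss of $\widehat G_n$ has expectation $O(n^{-1/2})$.*

The proof is in Appendix C.1, which also treats general analytic experts.

**(i) Expert and gate estimation rates.** An expert fitted by one atom is estimated at rate $n^{-1/2}$. In a larger cell, the heaviest atom converges at rate $n^{-1/4}$. The total gate of every cell converges at rate $n^{-1/2}$.

**(ii) Router estimation rates.** Under the conditions of part (b), router vectors have the same rates as experts, up to a common shift. The shift and the restriction $k<2k_*$ are both needed in general (Proposition 1).

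The rate $n^{-1/4}$ can be avoided by selecting the order with a penalty, as is classical for mixtures (Keribin, 2000).

**Corollary 1.** *In the setting of Theorem 4(a), let $\mathrm{RSS}_m$ be the least residual sum of squares over $\mathcal G_m$, and let $\hat k$ minimize $\mathrm{RSS}_m+m\log n$ over $1\le m\le k$. Then $\mathbb P(\hat k=k_*)\to1$. Up to relabeling, the selected fit estimates every $\eta_j^*$ and every $\pi_j^*$ at rate $O_P(n^{-1/2})$.*

## 4 Practical Implications

**1. Router design.** For the experts considered here, perturbing the norms does not improve the estimation rates, although it may still help optimization. Normalizing the input does matter. With a linear router, a four-atom model with sigmoid or tanh experts can coincide with a single different expert, so the minimax risk does not tend to zero (Proposition 2). Theorem 3 rules this out for every cosine router.

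**2. Misspecified settings.** For any regression function $f_0\in L^2(\mu)$ and any $G_*\in\mathcal S$, Theorems 1 and 3 give

$$
\mathbb E\,\mathcal W(\widehat G_n,G_*)\lesssim\big(n^{-1/2}+\|f_0-g_{G_*}\|_\mu\big)^{1/\ell}.
$$

Thus least squares approximately recovers the experts and gates of every good approximation to $f_0$.

## 5 Conclusion

Under a cosine router, the regression function stably determines the gate-weighted moments of the experts. This gives exact minimax rates and logarithm-free pointwise rates, with or without perturbation.

The analysis has several limits. It treats dense routing, analytic experts and global minimizers. The constants come from compactness, so their growth in $d$ and $k$ is not quantified. The uniform results concern experts of the form $\phi(a^\top x+b)$, and for GELU we prove only pointwise rates. Finally, our bound under misspecification retains an approximation error.

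## References

- I. Bioli, I. C. Gonnella, C. Marcati and F. Pichi (2026). Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553.
- Z. Chi et al. (2022). On the representation collapse of sparse mixture of experts. *NeurIPS*.
- C. Fefferman (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.
- S. Ghosh, H. Nguyen and A. Rinaldo (2026). Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.
- P. Grohs and M. Trödler (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
- P. Heinrich and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
- R. Jacobs, M. Jordan, S. Nowlan and G. Hinton (1991). Adaptive mixtures of local experts. *Neural Computation* 3.
- C. Keribin (2000). Consistent estimation of the order of mixture models. *Sankhyā A* 62.
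- T. Manole and N. Ho (2022). Refined convergence rates for maximum likelihood estimation under finite mixture models. *ICML*.
- H. Nguyen, N. Ho and A. Rinaldo (2024). On least square estimation in softmax gating mixture of experts. *ICML*.
- H. Nguyen, P. Akbarian, T. Pham, T. Nguyen, S. Zhang and N. Ho (2025). Statistical advantages of perturbing cosine router in mixture of experts. *ICLR*. arXiv:2405.14131.
- H. Nguyen, D. Le, A. Rinaldo and N. Ho (2026). When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602.
- N. Roytwarf and Y. Yomdin (1997). Bernstein classes. *Ann. Inst. Fourier* 47.
- N. Shazeer et al. (2017). Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. *ICLR*.
- S. Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
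- Y. Yomdin (2014). Bautin ideals and Taylor domination. *Publ. Mat.* 58.
- Y. Zhang and Q. Zhang (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.

## A Additional Results

The first proposition explains our choice of losses and activations. Part (b) is a form of the synchronized replication that Zhang and Zhang (2026) describe for softmax Gaussian MoE.

**Proposition 1.** *Each of the following operations leaves $g_G$ unchanged.*

*(a) Adding the same vector $v$ to every $w_i$.*

*(b) Splitting every atom into two equal halves with router vectors $w_i\pm v$.*

*(c) If $\phi$ is positively homogeneous of degree $m>0$, splitting one atom into two equal halves with expert parameters $(1\pm t)^{1/m}\eta_i$, where $0<t<1$.*

*Proof.* Operations (a) and (b) multiply the numerator and denominator of $g_G$ by $e^{v^\top u}$ and $\cosh(v^\top u)$, respectively. In (c), the two new experts average to the old one. ∎

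For the perturbed router with interior true parameters, small $v$ and $t$ keep the parameters in range. By (a), the inequality in Theorem 4 of Nguyen et al. (2025) cannot hold without allowing a common shift. Operation (b) gives $\mathcal R\ge\|v\|^2$ at $k=2k_*$. By (c), no such inequality holds for over-specified ReLU or monomial experts unless their scale is constrained.

**Proposition 2.** *Replace $u(x)$ by $x$, and let $\phi$ be the sigmoid. Suppose that $\mathcal B$ contains $0$ and $a$ for some interior point $(a,b)$ of $\Omega$. Then there are $G\in\mathcal G_4$ and $G'\in\mathcal G_1$ with $g_G=g_{G'}$ and no expert in common. The same holds for tanh if $\mathcal B$ contains $0$ and $2a$.*

*Proof.* Take $t_1\ne t_2$ near $e^b$. For $j=1,2$, give the expert $(a,\log t_j)$ two atoms, with router vectors $0,a$ and unnormalized weights $1,t_j$. Writing $z=a^\top x$, we have $(1+t_je^z)\phi(z+\log t_j)=t_je^z$. Hence

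$$
g_G(x)=\frac{(t_1+t_2)e^z}{2+(t_1+t_2)e^z}=\phi\Big(z+\log\frac{t_1+t_2}2\Big).
$$

For tanh, use $\tanh z=2\phi(2z)-1$. ∎

## B Proofs of the Uniform Results

We use Lemmas 1–3 of Appendix D and the following conventions.

Spherical coordinates $x=r\theta$ identify functions on $\mathcal X$ with functions on the box $Q=[r_0,r_1]\times[0,\pi]^{d-2}\times[0,2\pi]$, on which $\mu$ is absolutely continuous. An *analytic family* is a collection $F_\omega=F(\cdot,\omega)$, where $\omega$ ranges over a compact Euclidean set $\Lambda$ and $F$ is real analytic near $Q\times\Lambda$.

By (A.3), the gates form analytic families in the model parameters, with each $w_i$ ranging over the closed unit ball. Here $\tau_2$ is one of the parameters when $r_0>0$, and $u=\theta$ when $T=\{0\}$. Sums and products of gates, preactivations and experts are also analytic families.

A direction $\theta$ is *generic* for a finite subset of $\Omega$ if the corresponding pairs $(a^\top\theta,b)$ form an admissible list. By (A.2), almost every direction is generic.

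Given $G,G'$, list the atoms of both, and let $c_l$ be the gate of the $l$-th atom, with a minus sign for atoms of $G'$. The signed measure

$$
\nu_x=\sum_l c_l(x)\delta_{z_l(x)}
$$

has mass zero, and $\int\phi\,d\nu_x=g_G(x)-g_{G'}(x)$. Its first $2k-1$ moments are bounded in absolute value by $\mathcal M(G,G')$.

For smooth $\psi$, the divided difference $\psi[t_0,\dots,t_m]$ is continuous in the nodes, which may repeat. It equals $\psi^{(m)}(t)/m!$ for some $t$ in their convex hull.

### B.1 Proof of Theorem 1

Let $\xi=Y-g_G(X)$, and let $P_n$ and $P$ denote the empirical and true laws. Let $\mathcal F$ consist of the nonzero differences $g_{G'}-g_G$, normalized in $L^2(\mu)$. Put

$$
Z_1=\sup_{f\in\mathcal F}|(P_n-P)f^2|,\qquad Z_2=\sup_{f\in\mathcal F}|(P_n-P)\xi f|.
$$

By Lemma 1(b), the functions $f$ and $f^2$ are uniformly bounded in $C^{d+1}(Q)$. Extend them to periodic functions on a larger box, keeping such a bound. Their coefficients against the Fourier characters $\chi_m$, $m\in\mathbb Z^d$, are then $O((1+\|m\|)^{-d-1})$. Therefore

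$$
Z_2\lesssim\sum_m(1+\|m\|)^{-d-1}|(P_n-P)\xi\chi_m|,
$$

and the same bound holds for $Z_1$ with $\xi$ replaced by $1$. Minkowski's inequality gives

$$
\mathbb EZ_1^2\lesssim1/n,\qquad \mathbb EZ_2^2\lesssim(\sigma^2+\|f_0-g_G\|_\mu^2)/n. \tag{4}
$$

For $f=g_{\widehat G_n}-g_G$, minimality gives $P_nf^2\le2P_n\xi f$. On the event $Z_1\le1/2$, this implies

$$
\|f\|_\mu\le4\|f_0-g_G\|_\mu+4Z_2 .
$$

The complementary event has probability $O(1/n)$, and $f$ is uniformly bounded. The theorem follows from (4). ∎

### B.2 Proof of Theorem 2

**Upper bound.** Fix $x$ and interpolate $\phi$ at the $2k$ nodes $z_l(x)$. By Newton's formula, the interpolating polynomial has degree at most $2k-1$ and bounded coefficients. Integrating it against $\nu_x$ gives $|g_G(x)-g_{G'}(x)|\lesssim\mathcal M(G,G')$.

**Lower bound.** Suppose that there are $G_n,G_n'$ and values $\tau^{(n)}\in T$ of $\tau_2$ with $\mathcal M_n=\mathcal M(G_n,G_n')>0$ and

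$$
\|g_{G_n}-g_{G_n'}\|_\mu/\mathcal M_n\to0. \tag{5}
$$

Pass to a subsequence along which all parameters converge and $\tau^{(n)}\to\tau$. Let $D,D'$ be the limiting denominators. We suppress $n$ on the atoms.

*Step 1: Newton expansion.* Group the $2k$ atoms by the limits $\bar\eta_j$ of their expert parameters, and put $\bar z_j=\bar\eta_j^\top\bar x$. Label group $j$ by $(j,0),\dots,(j,L_j)$. For $0\le m\le L_j$, define

$$
C_{jm}^n=\sum_{l=0}^{L_j}c_{jl}\prod_{i<m}(z_{jl}-z_{ji}).
$$

Newton's formula within each group gives, for every smooth $\psi$, the exact identity

$$
\int\psi\,d\nu_x=\sum_{j,m}C_{jm}^n(x)\,\psi[z_{j0}(x),\dots,z_{jm}(x)]. \tag{6}
$$

Let $\rho_n=\max_{j,m}\|C_{jm}^n\|_\infty$. Taking monomials in (6) shows that $\mathcal M_n\lesssim\rho_n$.

*Step 2: Non-vanishing coefficients.* Each $C_{jm}^n$ belongs to a fixed analytic family. By Lemma 1(a), along a further subsequence, $C_{jm}^n/\rho_n$ converges uniformly to an analytic function $C_{jm}$. At least one limit has norm one. Take $\psi=\phi$ in (6), divide by $\rho_n$ and use (5). This gives

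$$
\sum_{j,m}\frac{C_{jm}}{m!}\,\phi^{(m)}(\bar z_j)=0 \tag{7}
$$

$\mu$-almost everywhere, and hence on $Q$ by analyticity.

*Step 3: Separation along a ray.* Choose $\theta$ generic for the $\bar\eta_j$ such that some $C_{jm}(r\theta)$ is not identically zero in $r$. By Lemma 2(a),

$$
(DD'C_{jm})(r\theta)=\sum_\lambda R_{jm\lambda}(r)e^{\lambda/(r+\tau)},
$$

where the $R_{jm\lambda}$ are Laurent polynomials in $r+\tau$. Multiply (7) by $DD'$ and apply Lemma 2(b). For each $\lambda$ we obtain

$$
\sum_{j,m}\frac{R_{jm\lambda}(r)}{m!}\,\phi^{(m)}(\bar z_j(r\theta))=0 .
$$

After clearing denominators, Lemma 3(a) shows that every $R_{jm\lambda}$ vanishes. This contradicts the choice of $\theta$ and proves (3).

**Converse.** If $\phi$ is not fully identifiable, some admissible list satisfies a nontrivial finite relation

$$
\sum_j\sum_{l\le m}c_{jlm}\,r^l\phi^{(m)}(\alpha_jr+b_j)=0 .
$$

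Differentiating once in $r$ gives a relation of the same form with $m\ge1$ in every term. It remains nontrivial, as its highest-order terms show. Use this relation to define

$$
Sf=\sum_{j,l,m} c_{jlm}\,\partial_\alpha^l\partial_b^{m-l}f(\alpha_j,b_j).
$$

The functional $S$ annihilates constants and each function $\phi(\alpha r+b)$. It does not annihilate all polynomials, so $S[(\alpha r+b)^N]$ is a nonzero polynomial in $r$ for some $N\ge1$.

Replace the derivatives in $S$ by difference quotients of step $\delta$. This gives signed measures $S_\delta$ of mass zero with a bounded number of atoms. Normalize their positive and negative parts, embed $(\alpha,b)$ as $((\alpha,0,\dots,0),b)$, and give all atoms the same router vector. Take $\Omega$ to be a union of small closed balls around the embedded list, and take $k\ge N$ large enough. The resulting $G_\delta^\pm\in\mathcal G_k$ have constant gates, and

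$$
\frac{\|g_{G_\delta^+}-g_{G_\delta^-}\|_\mu}{\mathcal M(G_\delta^+,G_\delta^-)}\le\frac{\|S_\delta[\phi(\alpha x^{(1)}+b)]\|_\infty}{\|S_\delta[(\alpha x^{(1)}+b)^N]\|_\infty}\longrightarrow0 .
$$

Hence (3) fails. ∎

### B.3 Proof of Theorem 3

**Part (a).** Put $\epsilon=\mathcal M(G,G_*)$. By Theorem 2, it suffices to prove $\mathcal W(G,G_*)\lesssim\epsilon^{1/\ell}$. The risk bound then follows from Theorem 1 and Jensen's inequality. Since $\mathcal W$ is bounded, we may assume that $\epsilon$ is small.

Step 2 below adapts the interpolation method of Wu and Yang (2020). The device of working on a set of good inputs and then extending to all inputs also appears in Nguyen et al. (2026).

*Step 1: Good inputs.* Hyperplanes are $\mu$-null. By compactness of the sphere, there is $c>0$ such that $\mu(|\xi^\top\bar x|<c)\le1/(4k^2)$ for every unit vector $\xi\in\mathbb R^{d+1}$. A union bound gives a set $E\subset\mathcal X$ with $\mu(E)\ge1/2$ on which

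$$
|z_l(x)-z_{l'}(x)|\ge c\|\eta_l-\eta_{l'}\| \tag{8}
$$

for all pairs among the atoms of $G$ and $G_*$.

*Step 2: Smooth test functions.* We claim that, for $x\in E$ and smooth $\psi$,

$$
\Big|\int\psi\,d\nu_x\Big|\lesssim\|\psi\|_{C^\ell(\mathbb R)}\,\epsilon. \tag{9}
$$

We use the following fact. Consider at most $2k$ nodes, counted with multiplicity, any $\ell+2$ of which have diameter at least $c\gamma/2$. Then all divided differences of $\psi$ on these nodes are $O(\|\psi\|_{C^\ell})$. For orders at most $\ell$, this is the mean value formula. Higher orders follow inductively from the defining recursion, applied to the two extreme nodes.

Suppose first that $k>k_*$. Take as nodes each $z_j^*(x)$ twice, together with an arbitrary point $t$. By (8), a set of diameter less than $c\gamma/2$ contains at most one of the $k_0$ separated values. It therefore contains at most $2(k_*-k_0+1)+1=\ell+1$ nodes, and the fact applies. The Hermite interpolant $P$ at the doubled nodes has coefficients $O(\|\psi\|_{C^\ell})$, and its remainder satisfies

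$$
|\psi(t)-P(t)|\lesssim\|\psi\|_{C^\ell}V(t),\qquad V(t)=\prod_{j=1}^{k_*}(t-z_j^*(x))^2 .
$$

Both $P$ and $V$ have degree at most $2k-1$. Since $V\ge0$ vanishes at the true nodes, $\int V\,d|\nu_x|=\int V\,d\nu_x\lesssim\epsilon$. This proves (9).

Suppose next that $k=k_*$, and interpolate $\psi$ at all $2k$ nodes $z_l(x)$. Inequality (9) follows once the hypothesis of the fact is checked. If $k_0=1$, then $\ell+2>2k$ and there is nothing to check. That case uses no separation, so with Step 3 it gives $\mathcal W\lesssim\epsilon^{1/(2k-1)}$ for all pairs in $\mathcal G_k$.

For $k_0>1$ we may therefore assume that $\mathcal W<e^{-2}\gamma^2/4$. Each separated true expert then has a fitted expert within distance $\gamma/4$. This produces $k_0$ disjoint pairs of nodes, with different pairs at distance at least $c\gamma/2$. A set of smaller diameter meets at most one pair, so it contains at most $2k-2(k_0-1)=\ell+1$ nodes. Again (9) holds.

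*Step 3: Lipschitz test functions.* Let $f$ be 1-Lipschitz on $\Omega$ and vanish somewhere, and put $F(x)=\sum_l f(\eta_l)c_l(x)$. For $x\in E$, inequality (8) shows that $z_l(x)\mapsto f(\eta_l)$ is well defined. It extends to a $(1/c)$-Lipschitz function on $\mathbb R$ bounded by $\operatorname{diam}\Omega$.

Mollifying at scale $\delta\le1$ changes this function by $O(\delta)$ and gives $C^\ell$ norm $O(\delta^{1-\ell})$. By (9),

$$
\sup_E|F|\lesssim\inf_{0<\delta\le1}\big(\delta+\delta^{1-\ell}\epsilon\big)\lesssim\epsilon^{1/\ell}.
$$

With the bounded numbers $f(\eta_l)$ as extra parameters, $F$ belongs to a fixed analytic family. Lemma 1(b) gives $\|F\|_\infty\lesssim\epsilon^{1/\ell}$. Kantorovich duality completes part (a).

**Part (b).** Fix distinct interior points $\eta_1^0,\dots,\eta_{k_0}^0$ of $\Omega$, with weights $1/k_0$ and arbitrary router vectors in $\mathcal B$. Replace the first atom by atoms with the same router vector and with

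$$
\text{expert parameter }(a_1^0,\ b_1^0+i\delta),\qquad\text{weight }\frac{2^{1-\ell}}{k_0}\binom{\ell}{i}.
$$

Odd $i\in\{0,\dots,\ell\}$ define $G^-$, and even $i$ define $G^+$.

The measure $G^-$ has $k_*$ atoms. The measure $G^+$ has $k_*$ atoms if $\ell$ is odd and $k_*+1$ otherwise. For small $\gamma$ and $\delta$, we thus have $G^-\in\mathcal S$ and $G^+\in\mathcal G_k$, and $G^+\in\mathcal S$ when $k=k_*$.

The two denominators agree. Hence $g_{G^+}-g_{G^-}$ is a bounded function times an $\ell$-th finite difference of $\phi$, and is $O(\delta^\ell)$. At every input, mass at least $e^{-2}/k_0$ must move a distance at least $\delta$, so $\mathcal W(G^+,G^-)\gtrsim\delta$. The exponent $\ell$ therefore cannot be lowered.

The minimax risk does not involve $k$, so take $k=k_*$. The Kullback–Leibler divergence between the two sample laws is

$$
\frac{n\|g_{G^+}-g_{G^-}\|_\mu^2}{2\sigma^2}\lesssim n\delta^{2\ell}.
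$$

Choose $\delta$ to be a small multiple of $n^{-1/(2\ell)}$. Le Cam's two-point inequality gives the lower bound, and part (a) gives the matching upper bound. ∎

## C Proofs of the Pointwise Results

### C.1 Proof of Theorem 4

**Part (a).** Write $\tau=\tau_2$. For $i\in\mathcal A_j$, put $\Delta_i=\eta_i-\eta_j^*$, and define

$$
A_j=\sum_{i\in\mathcal A_j}\pi_i-\pi_j^*,\qquad B_j=\sum_{i\in\mathcal A_j}\pi_i\,\Delta_i^\top\bar x,
$$

$$
\rho=\sum_j(\|A_j\|_\infty+\|B_j\|_\infty)+\sum_ip_i\|\Delta_i\|^2 .
$$

If $\mathcal A_j=\{i\}$, then $\|B_j\|_\infty\gtrsim p_i\|\Delta_i\|$. Hence $\mathcal L\lesssim\rho$. Suppose for contradiction that $\rho>0$ and $\|g_G-g_{G_*}\|_\mu/\rho\to0$ along a sequence of measures $G$.

*Step 1: Taylor expansion.* We have the exact identity

$$
g_G-g_{G_*}=\sum_j\Big\{A_j\phi(z_j^*)+B_j\phi'(z_j^*)+\sum_{i\in\mathcal A_j}\pi_i\big[\phi(z_i)-\phi(z_j^*)-\phi'(z_j^*)\Delta_i^\top\bar x\big]\Big\}.
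$$

Pass to a subsequence with fixed cells and convergent parameters. Bars on parameters denote limits, and $D$ is the limiting denominator. By Lemma 1(a), we may assume that $A_j/\rho$ and $B_j/\rho$ converge uniformly to analytic functions $\bar A_j$ and $\bar B_j$. We may also assume that $p_i\|\Delta_i\|^2/\rho\to m_i\ge0$ and $\Delta_i/\|\Delta_i\|\to\xi_i$, using any unit vector when $\Delta_i=0$. Then

$$
\sum_j(\|\bar A_j\|_\infty+\|\bar B_j\|_\infty)+\sum_im_i=1. \tag{10}
$$

Call $i$ *near* if $\bar\Delta_i=0$ and *far* otherwise. By the definition of the cells, the limit $\bar\eta_i$ of a far atom differs from every true expert parameter. Dividing the identity by $\rho$ and passing to the limit gives

$$
\sum_j\big[\bar A_j\phi(z_j^*)+\bar B_j\phi'(z_j^*)\big]+\sum_im_i\frac{e^{\bar w_i^\top u}}{D}K_i=0, \tag{11}
$$

first $\mu$-almost everywhere and then on $Q$. Here, for $i\in\mathcal A_j$,

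$$
K_i=\begin{cases}\tfrac12(\xi_i^\top\bar x)^2\phi''(z_j^*),&i\text{ near},\\[2pt] \|\bar\Delta_i\|^{-2}\big[\phi(\bar z_i)-\phi(z_j^*)-\phi'(z_j^*)\bar\Delta_i^\top\bar x\big],&i\text{ far}.\end{cases}
$$

*Step 2: Separation along a ray.* Take $\theta$ generic for the true experts together with the far limits. If $\tau>0$, also require $b_j^*\ne\tau\,\theta^\top a_j^*$ for all $j$. Almost every $\theta$ qualifies. By (2), on this ray

$$
e^{\bar w_i^\top u}D_{G_*}=\sum_\lambda\kappa_{i\lambda}e^{\lambda/(r+\tau)},
$$

where, for each $i$, the constants $\kappa_{i\lambda}$ are nonnegative and not all zero.

Multiply (11) by $DD_{G_*}$ and apply Lemma 2. For each $\lambda$,

$$
\sum_j\big[R_{j0}\phi(z_j^*)+R_{j1}\phi'(z_j^*)+R_{j2}\phi''(z_j^*)\big]+\sum_{i\text{ far}}\frac{m_i\kappa_{i\lambda}}{\|\bar\Delta_i\|^2}\phi(\bar z_i)=0. \tag{12}
$$

The $R_{jm}$ are Laurent polynomials in $r+\tau$, and

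$$
R_{j2}=\frac12\sum_{i\in\mathcal A_j\text{ near}}m_i\kappa_{i\lambda}\big(\xi_i^\top(r\theta,1)\big)^2 .
$$

By Lemma 2(a) with $m=0$, $R_{j0}$ is bounded as $r\to\infty$. If $\tau=0$, it is constant, because all gates are then constant on rays.

We claim that, once equal far limits are grouped, every coefficient in (12) vanishes. For fully identifiable $\phi$, this is Lemma 3(a).

For GELU, let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then

$$
\phi=z\Phi,\qquad\phi'=\Phi+z\varphi,\qquad\phi''=(2-z^2)\varphi .
$$

Lemma 3(c) shows that the grouped far coefficients vanish. With $z=z_j^*(r\theta)$, it also gives

$$
zR_{j0}+R_{j1}=0,\qquad zR_{j1}+(2-z^2)R_{j2}=0 .
$$

Hence $z^2R_{j0}=(2-z^2)R_{j2}$. The polynomial $R_{j2}$ is therefore bounded at infinity, so it is constant. The function $R_{j0}$ has no pole at the root of $z$: it is constant if $\tau=0$, and the root differs from $-\tau$ otherwise. Evaluating at the root gives $R_{j2}=0$, and then $R_{j0}=R_{j1}=0$. This proves the claim.

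*Step 3: Positivity.* The grouped far coefficients and the $R_{j2}$ are sums of nonnegative terms. For almost every $\theta$, none of the functions $r\mapsto\xi_i^\top(r\theta,1)$ vanishes identically. Therefore every $m_i$ is zero. The vanishing of all $R_{j0}$ and $R_{j1}$ now gives $\bar A_j=\bar B_j=0$ on almost every ray, and so everywhere. This contradicts (10).

**Part (b).** Put $\epsilon=\|g_G-g_{G_*}\|_\mu$. Since $\mathcal R$ is bounded, we may assume that $\epsilon$ is small. By (a), uniformly on $\mathcal X$,

$$
\sum_{i\in\mathcal A_j}\pi_i/\pi_j^*=1+O(\epsilon). \tag{13}
$$

All cells are thus nonempty. Since $k<2k_*$, one of them is a singleton, say $\mathcal A_1=\{1\}$, and $p_1\asymp1$. For $i\in\mathcal A_j$, set

$$
v=w_1-w_1^*,\qquad\zeta_i=w_i-v-w_j^*,\qquad q_i=\frac{p_ip_1^*}{p_1p_j^*}.
$$

Dividing (13) by its instance for the first cell gives

$$
\sum_{i\in\mathcal A_j}q_ie^{\zeta_i^\top u}=1+O(\epsilon). \tag{14}
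$$

Fix $j$ and let sums run over $\mathcal A_j$. It suffices to show that

$$
\varrho:=\Big|\sum q_i-1\Big|+\Big\|\sum q_i\zeta_i\Big\|+\sum q_i\|\zeta_i\|^2\lesssim\epsilon. \tag{15}
$$

Indeed, (15) gives $\sum_{i\in\mathcal A_j}p_i=(p_1/p_1^*)p_j^*(1+O(\epsilon))$. Summing over $j$ yields $p_1/p_1^*=1+O(\epsilon)$, which controls the weight terms of $\mathcal R$. The remaining terms follow from (15) and $q_i\asymp p_i$.

Suppose that $\epsilon/\varrho\to0$ along a sequence. As before, extract a subsequence with fixed cells, convergent parameters and $q_i\|\zeta_i\|^2/\varrho\to m_i$. Now call $i$ near if $\zeta_i\to0$, and far otherwise. Along a further subsequence, (14) gives

$$
c_0+c_1^\top u+\tfrac12u^\top Su+\sum_{i\text{ far}}\frac{m_i}{\|\bar\zeta_i\|^2}\big(e^{\bar\zeta_i^\top u}-1-\bar\zeta_i^\top u\big)=0\quad\text{on }u(\mathcal X), \tag{16}
$$

where

$$
S=\lim\varrho^{-1}\sum_{i\text{ near}}q_i\zeta_i\zeta_i^\top,\qquad|c_0|+\|c_1\|+\operatorname{tr}S+\sum_{i\text{ far}}m_i=1. \tag{17}
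$$

We first remove the far terms. If some far $m_i$ is positive, choose such an $i$ with $\|\bar\zeta_i\|$ maximal. Let $\theta=\bar\zeta_i/\|\bar\zeta_i\|$, and take a unit vector $\theta'\perp\theta$. The set $u(\mathcal X)$ contains a centered sphere of some radius $s>0$. By analytic continuation from a great circle, (16) holds at

$$
u=s\big(\theta\cosh t+\sqrt{-1}\,\theta'\sinh t\big),\qquad t\in\mathbb R .
$$

The exponentials with exponent vector $\bar\zeta_i$ sum to a positive multiple of $\exp(s\|\bar\zeta_i\|\cosh t)$. This dominates all other terms as $t\to\infty$, which is impossible. So all far $m_i$ vanish.

If $\tau_2>0$, the set $u(\mathcal X)$ has interior points. The quadratic polynomial left in (16) is then zero, contradicting (17).

If $\tau_1=\tau_2=0$, the polynomial vanishes on the unit sphere. Hence $c_1=0$ and $S=-2c_0I$. By (17), $S$ is positive definite, so a near index exists. Put $y=v+w_j^*$ and $t=1-\|y\|^2$. Since $\|y+\zeta_i\|=\|w_i\|=1$,

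$$
2y^\top\zeta_i+\|\zeta_i\|^2=t\qquad\text{for all }i\in\mathcal A_j .
$$

A near index shows that $t\to0$, so $y$ tends to a unit vector $\bar y$. Multiplying by $q_i$ and summing gives $|t|\sum q_i\lesssim\varrho$. Therefore

$$
\sum_{i\text{ near}}q_i(2y^\top\zeta_i)^2\le2t^2\sum q_i+2\sum_{i\text{ near}}q_i\|\zeta_i\|^4=o(\varrho).
$$

Thus $\bar y^\top S\bar y=0$, a contradiction. This proves (15). ∎

**Remark (General experts).** Let $h(x,\eta)$ be real analytic on $\mathbb R^d\times\mathbb R^{d'}$, with $\eta$ restricted to a compact set. Suppose that, for any distinct $\eta_j$ in that set and almost every $\theta$, the functions $r\mapsto\partial_\eta^\alpha h(r\theta,\eta_j)$ with $|\alpha|\le2$ are linearly independent over polynomials in $r$. Then Theorem 4 holds for $h$.

To see this, use the vector $B_j=\sum_{i\in\mathcal A_j}\pi_i\Delta_i$ and expand $h$ in $\eta$. Every coefficient in the analogue of (12) vanishes by hypothesis. The coefficient of the Hessian is $\frac12\sum_{i\in\mathcal A_j\text{ near}}m_i\kappa_{i\lambda}\xi_i\xi_i^\top$, so Step 3 applies. Part (b) and Theorem 1 do not use the form of the experts.

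### C.2 Proof of Corollary 1

Use $Z_1,Z_2$ from Appendix B.1 with $G=G_*$. Let $f_m$ be the regression error of the fit over $\mathcal G_m$. On the event $Z_1\le1/2$,

$$
\mathrm{RSS}_m-\sum_i\varepsilon_i^2\ge n\big(\tfrac12\|f_m\|_\mu^2-2Z_2\|f_m\|_\mu\big)\ge-2nZ_2^2 .
$$

Also $\mathrm{RSS}_{k_*}\le\sum_i\varepsilon_i^2$. Since $nZ_2^2=O_P(1)$, the penalty excludes all $m>k_*$ with probability tending to one.

If $m<k_*$, some cell is empty, so Theorem 4(a) bounds $\|f_m\|_\mu$ away from zero. The excess residual sum is then at least a constant times $n$ with probability tending to one, which excludes $m$.

Finally, the fit over $\mathcal G_{k_*}$ has $\mathcal L=O_P(n^{-1/2})$. With probability tending to one, all its cells are nonempty, hence singletons, and their weights are bounded away from zero. The rates follow. ∎

## D Auxiliary Results

The first lemma is a version of the Bautin ideal argument for Bernstein and Remez inequalities (Roytwarf and Yomdin, 1997; Yomdin, 2014).

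**Lemma 1.** *Let $(F_\omega)_{\omega\in\Lambda}$ be an analytic family.*

*(a) Any sequence of nonzero members, normalized in $\|\cdot\|_\infty$, has a subsequence that converges uniformly on $Q$, with all derivatives, to an analytic function of norm one.*

*(b) For each fixed $s$, uniformly in $\omega$ and in sets $E$ with $\mu(E)\ge1/2$,*

$$
\|F_\omega\|_{C^s(Q)}\lesssim\|F_\omega\|_\mu,\qquad\|F_\omega\|_\infty\lesssim\sup_E|F_\omega| .
$$

*Proof.* Fix $(t_0,\omega_0)\in Q\times\Lambda$. The ring of holomorphic germs at this point is Noetherian and local; call its maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by the germs $\partial_t^\alpha F(t_0,\omega)$, $\alpha\in\mathbb N^d$. Finitely many of them generate $I$.

Taylor's formula gives $F\in I+\mathfrak m^N$ for every $N$. Krull's intersection theorem states that $\bigcap_N(I+\mathfrak m^N)=I$, so $F\in I$. Thus, on a complex neighborhood of $(t_0,\omega_0)$ and for some $C,N$,

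$$
|F(t,\omega)|\le C\max_{|\alpha|\le N}|\partial_t^\alpha F(t_0,\omega)| .
$$

Cover $Q\times\Lambda$ by finitely many such neighborhoods. We obtain a complex neighborhood $U$ of $Q$ and constants $C,N$ with

$$
\sup_U|F_\omega|\le C\|F_\omega\|_{C^N(Q)}\qquad\text{for all }\omega\in\Lambda .
$$

By Montel's theorem, a sequence normalized in $C^N(Q)$ has a subsequence converging locally uniformly on $U$. The limit has $C^N(Q)$ norm one, so it is not identically zero on $Q$. Rescaling proves (a).

A nonzero analytic function $f$ on $Q$ vanishes only on a null set. Hence $\|f\|_\mu>0$, and $\mu(|f|>c)>1/2$ for some $c>0$. Applying (a) to a sequence violating either inequality in (b) now gives a contradiction. ∎

**Lemma 2.** *(a) Let the parameters of $G_n,G_n'\in\mathcal G_k$ converge, and let the associated values $\tau^{(n)}$ of $\tau_2$ tend to $\tau$. Denote the limiting denominators by $D,D'$. Let $F_n$ be a linear combination of the gates of $G_n$ and $G_n'$ whose coefficients are arbitrary polynomials in $x$ of degree at most $m$. If $F_n\to F$ uniformly, then for each $\theta$ and $r_0<r<r_1$,*

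$$
(DD'F)(r\theta)=\sum_\lambda R_\lambda(r)e^{\lambda/(r+\tau)} .
$$

*The sum is over finitely many real $\lambda$, and each $R_\lambda$ is a Laurent polynomial in $r+\tau$ with no power above $m$. If $\tau=0$, only $\lambda=0$ occurs.*

*(b) Let finitely many functions $f_\lambda$, indexed by distinct real $\lambda$, each be an integer power of $r+\tau$ times a real analytic function on $\mathbb R$. If $\sum_\lambda f_\lambda(r)e^{\lambda/(r+\tau)}=0$ on an open interval in $(-\tau,\infty)$, then every $f_\lambda$ is zero.*

*Proof.* (a) Substitute $y=1/(r+\tau^{(n)})$ and put

$$
E_n(y)=y^m(D_{G_n}D_{G_n'}F_n)(r\theta).
$$

By (2), $E_n$ is a sum of polynomials of degree at most $m$ times exponentials $e^{\lambda_{il}^ny}$, where $\lambda_{il}^n=-\tau^{(n)}(w_i+w_l')^\top\theta$. Hence

$$
\prod_{i,l=1}^k(\partial_y-\lambda_{il}^n)^{m+1}E_n=0 .
$$

The $\lambda_{il}^n$ converge, and $E_n$ converges locally uniformly on the limiting open interval of $y$. Its limit therefore solves the limiting constant-coefficient equation in the sense of distributions. Every such solution is a sum of polynomials times $e^{\lambda y}$, with $\lambda$ among the limiting roots. Multiplying by $y^{-m}$ proves (a).

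(b) The identity extends analytically to $(-\tau,\infty)$. Suppose that some $f_\lambda$ is nonzero, and take the largest such $\lambda$. Dividing by $e^{\lambda/(r+\tau)}$ shows that $f_\lambda$ decays faster than every power of $r+\tau$ as $r\downarrow-\tau$. This is impossible for a nonzero meromorphic germ. ∎

The pole argument in part (b) of the next lemma goes back at least to Fefferman (1994). Recent versions for tanh appear in Grohs and Trödler (2026) and, with polynomial coefficients, in Bioli et al. (2026).

**Lemma 3.** *Write $z_j=\alpha_jr+b_j$ for an admissible list.*

*(a) The activation $\phi$ is fully identifiable if and only if, for every admissible list, the functions $\phi^{(m)}(z_j)$, $m\ge0$, are linearly independent over polynomials in $r$.*

*(b) The tanh, sigmoid, SiLU and softplus activations are fully identifiable.*

*(c) The functions $\Phi(z_j),\varphi(z_j)$ are linearly independent over polynomials in $r$.*

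*Proof.* (a) The functions in Definition 1 are $r^l\phi^{(m)}(z_j)$ with $l\le m$, which gives one implication. Conversely, consider a nontrivial relation with polynomial coefficients,

$$
\sum_{j,m}P_{jm}(r)\phi^{(m)}(z_j)=0. \tag{18}
$$

Differentiate it $N>\max\deg P_{jm}$ times. The terms become multiples of $P_{jm}^{(t)}\phi^{(m+N-t)}(z_j)$, and $\deg P_{jm}^{(t)}<N-t$. So only functions from Definition 1 appear. For each $j$, the highest-order coefficient is multiplied by $\alpha_j^N\ne0$. The new relation is therefore nontrivial, and $\phi$ is not fully identifiable.

(b) The first three activations are meromorphic, with poles exactly at the odd multiples of $\sqrt{-1}\,c$ for some $c>0$. Given a nontrivial relation (18), choose an index $j$ occurring in it with $|\alpha_j|$ maximal. For each odd prime $q$, the point

$$
r_q=(\sqrt{-1}\,cq-b_j)/\alpha_j
$$

is a pole of $\phi(z_j)$.

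If $r_q$ is also a pole of another occurring $\phi(z_i)$, then $b_i/\alpha_i=b_j/\alpha_j$ and $q\alpha_i/\alpha_j$ is an integer. Admissibility excludes $|\alpha_i|=|\alpha_j|$. So $q$ is the reduced denominator of $\alpha_i/\alpha_j$, which happens for at most one prime per index $i$.

Thus infinitely many $r_q$ are poles for index $j$ alone. Comparing pole orders, the nonzero polynomial $P_{jm}$ with largest $m$ must vanish at all of them, a contradiction.

The derivative of softplus is the sigmoid. The differentiation in (a) leaves no term of order zero, so it turns a nontrivial softplus relation into a nontrivial sigmoid relation.

(c) Suppose that $\sum_jf_j=0$, where $f_j=P_j\Phi(z_j)+V_j\varphi(z_j)$ with polynomials $P_j,V_j$. For large $N$, each $f_j^{(N)}$ is a polynomial times $\varphi(z_j)$. By admissibility, $z_i^2-z_j^2$ is nonconstant for $i\ne j$. These Gaussians therefore have exponentially different orders as $r\to\infty$, which forces every $f_j^{(N)}$ to vanish.

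So each $f_j$ is a polynomial. It tends to zero as $z_j\to-\infty$, and hence is zero. Letting $z_j\to+\infty$ gives $P_j=0$, and then $V_j=0$. ∎
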